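\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The power of the Bergsma Dassios sign-covariance relative to all rank tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{HH} asked how the power of the sign-covariance test of \cite{BD} compares with that of tests based on finer partitions. We determine the worst case, up to logarithmic factors, against all rank tests at once. Fix the level and the required power. If the margins are continuous and some rank test detects the dependence with $n$ observations, then the sign-covariance test detects it with $O(n^4(\log n)^{O(1)})$ observations. Order $n^4$ can be necessary, even against the test that sums Pearson's score over all $(n-1)\times(n-1)$ partitions. When ties are allowed, $O(n^6)$ observations suffice and order $n^6/(\log n)^4$ can be necessary.
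\end{abstract}

\section{Introduction}
A rank test of independence must choose the scale at which it looks for dependence. The tests of \cite{Hoeffding} and \cite{BD} use partitions of the plane into four quadrants, whereas \cite{HHKBG} aggregate over all partitions into $m\times m$ cells. For $N\ge4$ independent observations $(x_i,y_i)$ from a law $P$ on $\mathbb R^2$, the statistic of \cite{BD} is
\[
t^*=\frac{(N-4)!}{N!}\sum_{i,j,k,l\ \mathrm{distinct}}a(x_i,x_j,x_k,x_l)\,a(y_i,y_j,y_k,y_l),
\]
where
\[
a(z_1,z_2,z_3,z_4)=\operatorname{sign}(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|).
\]
Its expectation $\tau^*$ is positive for every dependent law \citep{GH,BD26}. It can be computed in time $O(N^2\log N)$ \citep{Weihs}, in time $O(N^2)$ \citep{HH}, and in nearly linear time if there are no ties \citep{EL}. \cite{HH} left open how its power compares with that of the finer partitions.

Its power against local alternatives was studied by \cite{Dhar}, \cite{Shi} and \cite{BG}. These works follow a fixed family of alternatives as it approaches independence. They do not bound the loss on alternatives that oscillate more and more rapidly, which is where fine partitions help.

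We bound this loss for every alternative and every competing rank test, including one designed with full knowledge of $P$. If the competitor needs $n$ observations, then up to logarithmic factors $t^*$ needs at most $n^4$ for continuous margins and at most $n^6$ for arbitrary margins. Both exponents are best possible. We assume neither smoothness nor a density.

The main step is a statement about permutations. \cite{Yanagimoto} and \cite{KP} showed that uniformity of the patterns of four points forces uniformity of the patterns of every fixed length (see also \citealp{Chan}). We prove a quantitative form with the optimal exponent: for continuous margins, the pattern of $n$ points is nearly uniform in total variation for $n$ as large as $(\tau^*)^{-1/4}$, up to logarithmic factors.

\section{The bounds}
Fix a level $\alpha$ and a required power $\beta$, with $0<\alpha<\beta<1$. Positive constants $C$ and $\varepsilon$ may change from line to line and depend at most on $\alpha$ and $\beta$.

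\begin{definition}
The \textbf{rank data} of a sample are the signs of all differences $x_i-x_j$ and $y_i-y_j$. A \textbf{rank test} is a possibly randomized test that uses only the rank data and has level $\alpha$ under every product law. For a dependent law $P$, let $n(P)$ be the least sample size at which some rank test has power at least $\beta$ against $P$.
\end{definition}

\begin{definition}
The \textbf{$t^*$ test} rejects if $t^*(x,y_\pi)\ge t^*(x,y)$ for at most a proportion $\alpha$ of the permutations $\pi$. The \textbf{all-partitions test} of size $m$ is the analogous permutation test for the sum of Pearson's scores over all partitions of the ranks into $m\times m$ cells \citep{HHKBG}.
\end{definition}

\begin{theorem}[without ties]\label{four}
There is an absolute constant $A$ such that the following hold.
\begin{enumerate}
\item[(a)] If $P$ is dependent with continuous margins and $n=n(P)$, then the $t^*$ test has power at least $\beta$ for all $N\ge Cn^4(\log n)^{2A}$.
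\item[(b)] For every large $n$ there is a law with continuous margins against which the all-partitions test of size $n-1$ has power at least $\beta$ with $n$ observations, while the $t^*$ test has power less than $\beta$ for all $N\le\varepsilon n^4$.
\end{enumerate}
\end{theorem}

\begin{theorem}[with ties]\label{six}
\leavevmode
\begin{enumerate}
\item[(a)] If $P$ is any dependent law and $n=n(P)$, then the $t^*$ test has power at least $\beta$ for all $N\ge Cn^6$.
\item[(b)] For every large $n$ there is a law with $n(P)\le n$ against which the $t^*$ test has power less than $\beta$ for all $N\le\varepsilon n^6/(\log n)^4$.
\end{enumerate}
\end{theorem}

We use three known facts. First, a \emph{copula} $\mu$ is a law on $[0,1]^2$ with uniform margins, and we put $G(u,v)=\mu([0,u]\times[0,v])-uv$. If $P$ has continuous margins and copula $\mu$, then
\begin{equation}\label{identity}
\tau^*=12\int G^2\,d\mu+24\|G\|_2^2
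\end{equation}
(\citealp{DHS}, equation (6.1); \citealp{Shi}, Remark 1). Second, for any $P$ let $P_0$ be the product of its margins. Let $\Delta$ range over the four functions $(P-P_0)(X\le x,Y\le y)$ in which each inequality may be made strict. Theorems 1 and 2 of \cite{BD26} give
\begin{equation}\label{tied}
\tau^*\ge\sum_\Delta\Big(\frac43\int\Delta^2\,dP+\frac83\int\Delta^2\,dP_0\Big).
\end{equation}
We need this only for ties. Third, under independence with continuous margins, $Nt^*$ has a continuous limit law \citep{Nandy}.

\begin{lemma}\label{power}
The $t^*$ test has power at least $\beta$ if $N\tau^*\ge C$. It has power less than $\beta$ if $N\tau^*\le\varepsilon$ and all atoms of the margins have mass at most $\varepsilon$.
\end{lemma}

\begin{proof}
The function $a$ changes sign if $z_1,z_4$ or $z_2,z_3$ are exchanged. If two quadruples share at most one index, one of these exchanges in the first quadruple leaves the second untouched. Their terms are therefore orthogonal under a random permutation $\pi$, and
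\begin{equation}\label{perm}
\E_\pi\,t^*(x,y_\pi)^2\le C/N^2.
\end{equation}
Let $\varphi$ be the centered first projection of the symmetrized kernel of $t^*$, and let $\zeta=\E\varphi^2$. Since $|\varphi|\le2$, the measure $(1-s\varphi)P$ is a law for $0<s\le1/2$. Expanding its sign-covariance gives $0\le\tau^*-4s\zeta+Cs^2\zeta$, so $\zeta\le C\tau^*$. Hence $\operatorname{Var}t^*\le C\tau^*/N+C/N^2$. The first claim follows from this, \eqref{perm} and Chebyshev's inequality.

For the second claim, take any sequence along which $N\tau^*$ and the largest marginal atom tend to zero. Write $P$ as the image of a copula $\mu$ under the marginal quantile functions. Four observations have a tie with vanishing probability, so $\tau^*(\mu)\to0$. By \eqref{identity}, $\mu$ converges weakly to the uniform law. We can thus couple each observation with a uniform point $(u,v)$ so that four observations have different rank data with probability $\eta\to0$.

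The U-statistic $t^*(x,y)-t^*(u,v)$ has mean $\tau^*$ and first projection $\varphi$, so
\[
N^2\,\E\big(t^*(x,y)-t^*(u,v)\big)^2\le C\big((N\tau^*)^2+N\tau^*+\eta\big)\to0.
\]
The argument for \eqref{perm} also gives $N^2\E(t^*(x,y_\pi)-t^*(u,v_\pi))^2\le C\eta$. If $N\to\infty$, both $Nt^*$ and its permutation law converge to the continuous null limit, and the power tends to $\alpha$. If $N$ stays bounded, the two samples have the same rank data with probability tending to one, and the power is at most $\alpha+o(1)$.
\end{proof}

\subsection{The bound without ties}

\begin{theorem}\label{uniform}
There are absolute constants $A$ and $n_0$ with the following property. If $n\ge n_0$ and a copula $\mu$ satisfies $\|G\|_2\le n^{-2}(\log n)^{-A}$, then the law of the rank data of $n$ observations from $\mu$ is within $1/\log n$ of uniform in total variation.
\end{theorem}

This implies Theorem \ref{four}(a). Indeed, the total variation distance is at least $\beta-\alpha$ for all $n\ge n(P)$. Taking $n$ to be the larger of $n(P)$ and a suitable constant, we get $\tau^*\ge24n^{-4}(\log n)^{-2A}$ from \eqref{identity}, and Lemma \ref{power} applies.

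To prove Theorem \ref{uniform} we expand the law of the sample around independence. In the term of order $r$, only $r$ points carry dependence. The other points are uniform, and their random spacings blur the positions of these $r$ points. We show that the terms decrease geometrically. Throughout the proof $n$ is large, $L=\lceil\log_2n\rceil$, $M=3L$, and all implied constants are absolute.

\paragraph{Step 1: Haar coefficients.}
The use of Haar functions in discrepancy theory goes back to \cite{Roth}. View each axis as a circle, with ranks counted from $0$, and rotate its dyadic grid. A \emph{rectangle} is a product of two dyadic intervals of length at least $2^{-M}$. Its \emph{shape} $t=(\ell,\ell')$ is its pair of side lengths.

Let $H(R)=\mu(R)-|R|$, which is an alternating sum of $G$ at the corners of $R$. Under independent uniform rotations every corner is uniform. We can therefore fix the rotations so that
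\begin{equation}\label{square}
\sum_R|R|\,H(R)^2\le16(M+1)^2\|G\|_2^2,
\end{equation}
where the sum is over rectangles of all shapes.

Let $c_t$ be the density equal to $\mu(R)/|R|$ on each rectangle $R$ of shape $t$. It has uniform margins. Let $c$ be this density for the smallest shape. Couple samples from $\mu$ and $c$ within the smallest squares. Their rank data agree unless two points, or a point and $0$, share a smallest interval on some axis. This has probability at most $2/n$, so we may sample from $c$.

If both sides of $R$ exceed $2^{-M}$, let $\psi_R$ be the product of the $\pm1$ Haar functions of its sides, and put
\[
m_R=\int\psi_R\,d\mu,\qquad h_t=\sum_{R\text{ of shape }t}m_R\psi_R/|R|.
\]
Then $|m_R|\le\mu(R)$ and $|h_t|\le c_t$. Since the margins are uniform, $c=1+\sum_th_t$ with $M^2$ terms, and every $c_t$ is $1$ plus some of these terms. We claim that for each $t$,
\begin{equation}\label{cubic}
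\sum_{R\text{ of shape }t}|m_R|^3\le CL^2\|G\|_2^2.
\end{equation}
If $|m_R|\le2|R|$, then $|m_R|^3\le32\sum|R'|H(R')^2$, summed over the four quarters $R'$ of $R$. Otherwise $2w<|m_R|\le4w$ for a power of two $w$ with $|R|\le w<1/2$. For each such $w$, fix a shape of area $w$ whose sides are at least those of $t$. Suppose a rectangle $R'$ of that shape contains $j\ge1$ rectangles $R$ belonging to this $w$. Then $H(R')\ge2jw-w\ge jw$, so they contribute at most $64jw^3\le64|R'|H(R')^2$. Now \eqref{cubic} follows from \eqref{square}.

\paragraph{Step 2: reduction to $r$ points.}
Put $\nu=\sum_tc_t$, summed over all shapes, so that $\nu\ge1$. For random variables $f$ and $g>0$ and an observation $O$, define
\[
J(O)=\E\,\frac{\E(f\mid O)^2}{\E(g\mid O)}.
\]
By the Cauchy--Schwarz inequality, $J$ does not decrease if $O$ is refined. It also does not decrease if $g$ is made smaller.

\begin{proposition}\label{key}
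Let $K$ be a power of two with $8n\le K\le n^2$, and let $1\le r\le n$. Let $Z_p=(u_p,v_p)$, $p\le r$, be independent uniform points. Place an independent Poisson process of \emph{markers}, of rate $K$, on each axis. Let $O$ record the order of the points and markers on each axis. For any shapes $t_1,\dots,t_r$, take $f=\prod_ph_{t_p}(Z_p)$ and $g=\prod_p\nu(Z_p)$. Then
\[
J(O)\le\Big(L^{O(1)}\,r\,\big(K\|G\|_2+1/K\big)\Big)^r.
\]
\end{proposition}

We first deduce Theorem \ref{uniform}. Let $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ be independent uniform points, with joint rank data $\mathcal R$. For $S\subseteq\{1,\dots,n\}$ and shapes $\mathbf t=(t_p)_{p\in S}$, put
\[
\Psi_{S,\mathbf t}=\E\Big(\prod_{p\in S}h_{t_p}(Z_p)\Bigm|\mathcal R\Big),\qquad
D_S=\E\Big(\prod_{p\in S}\nu(Z_p)\Bigm|\mathcal R\Big),
\]
\[
Q_r=\Big(\sum_{|S|=r,\ \mathbf t}\Psi_{S,\mathbf t}^2\Big)^{1/2},\qquad
W_r=\sum_{|S|=r,\ \mathbf t}\frac{\Psi_{S,\mathbf t}^2}{D_S},\qquad
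Q=\sum_{r=0}^nQ_r,
\]
where $Q_0=1$.

Let $\Phi$ be a function of the rank data of $n$ points, with $|\Phi|\le1$. We use the standard device of symmetrization. For $\sigma\in\{\pm1\}^n$, apply $\Phi$ to the sample that contains $Z_p$ if $\sigma_p=1$ and $Z_p'$ otherwise. The Fourier--Walsh coefficients $\widehat\Phi_S$ of this function of $\sigma$ depend only on $\mathcal R$, and $\sum_S\widehat\Phi_S^2\le1$. Each $h_t$ has mean zero, so
\[
\E\Big[\Phi(Z)\prod_{p\in S}h_{t_p}(Z_p)\Big]
=2^{|S|}\,\E\Big[\widehat\Phi_S\prod_{p\in S}h_{t_p}(Z_p)\Big]
=2^{|S|}\,\E\big[\widehat\Phi_S\Psi_{S,\mathbf t}\big].
\]
Expanding $\prod_pc(Z_p)$ and applying Cauchy--Schwarz over $(S,\mathbf t)$ gives
\begin{equation}\label{tv}
|\E_c\Phi-\E\Phi|\le\sum_{r=1}^n(2M)^r\,\E Q_r.
\end{equation}

Choose $K\in[nL^B,2nL^B)$ and $A=2B+1$, where $B$ is a large absolute constant. Then $nK\|G\|_2+n/K\le3L^{-B}$. With probability at least $1/2$, each axis has at least $2n$ markers. On this event, choosing and labeling $2n-r$ markers at random on each axis produces a copy of $\mathcal R$ from $O$. Hence $\E(\Psi_{S,\mathbf t}^2/D_S)\le2J(O)$. Since $\binom nr\le(en/r)^r$, Proposition \ref{key} yields
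\[
\E W_r\le L^{-20r}\qquad(1\le r\le n)
\]
for $B$ large enough.

It remains to remove the denominators $D_S$. The function $\nu$ is a combination of $1$ and the $h_t$, with coefficients at most $(M+1)^2$. So $D_S$ is itself a combination of the $\Psi_{T,\mathbf t}$ with $T\subseteq S$, and $D_S\le L^{5|S|}Q$. Therefore $Q_r^2\le L^{5r}W_rQ$, and
\[
\E Q_r\le L^{-7r}(\E Q)^{1/2}\qquad(r\ge1).
\]
As $Q$ is bounded, summing over $r$ shows that $\E Q\le4$. The right side of \eqref{tv} is thus $O(L^{-6})$, and Theorem \ref{uniform} follows.

\paragraph{Step 3: two inequalities.}
The first inequality controls points that lie close together. It is in the spirit of \cite{Finner}, with a pairing of the points that depends on their positions. A prime will always denote the corresponding quantity on the second axis.

\begin{lemma}\label{colour}
Let $u_1,\dots,u_r,v_1,\dots,v_r$ be independent. Let the $u_p$ lie in a metric space, with infinite distances allowed, and let $F$ be a fixed finite subset of it. Let $d_p$ be the distance from $u_p$ to $F\cup\{u_q:q\ne p\}$. Suppose that $\omega_p\ge0$ is nonincreasing and that
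\[
\E\,\omega_p\big(\operatorname{dist}(u_p,F_1)/2\big)^2\le\kappa_p
\]
whenever $F_1$ consists of $F$ and one fixed possible value of each of some of the other $u_q$. Make the same assumptions for the $v_p$. Then, for any functions $f_p$,
\[
\E\prod_p|f_p(u_p,v_p)|\,\omega_p(d_p)\,\omega_p'(d_p')\le2^r\prod_p\|f_p\|_2(\kappa_p\kappa_p')^{1/2}.
\]
\end{lemma}

\begin{proof}
On each axis, repeatedly match the two closest unmatched points. The union of the two matchings is bipartite, so we can color the points red and blue with every matched pair receiving both colors. Suppose $u_q$ is at distance $d$ from $u_p$. The first matched pair that contains $p$ or $q$ has length at most $d$. So a point of the color opposite to $p$ lies within $2d$ of $u_p$.

For this coloring, $\omega_p(d_p)\omega'_p(d'_p)\le\Omega_p$, where $\Omega_p$ is obtained by replacing each distance by half the distance to the fixed set and the opposite color. Now sum over all $2^r$ colorings. For each one, apply Cauchy--Schwarz to
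\[
\prod_{\rm red}|f_p|\prod_{\rm blue}\Omega_p\qquad\text{and}\qquad\prod_{\rm blue}|f_p|\prod_{\rm red}\Omega_p.
\]
Integrating the blue points first, the first product has second moment at most $\prod_{\rm red}\|f_p\|_2^2\prod_{\rm blue}\kappa_p\kappa_p'$. The second is symmetric.
\end{proof}

The second inequality controls a point that is far from the others.

\begin{lemma}\label{blur}
Let $u$ be uniform on an interval $I$ of length $s$. Extend $I$ by $b/2$ on both sides, where $b\ge Ks^2$. Let $O$ record the numbers of markers to the left and to the right of $u$ in the extended interval. Then $\|\E(f(u)\mid O)\|_2\le C\|f\|_1$, with norms taken under the probability law. If $I$ is divided into intervals of length $\ell$ on each of which $f$ has mean zero, then
\[
\|\E(f(u)\mid O)\|_2^2\le C\ell^2(K/b)\|f\|_1^2.
\]
\end{lemma}

\begin{proof}
Let $\Pi_u$ be the law of $O$ given $u$. The squared norm is
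\[
\sum_o\big(\E_uf(u)\Pi_u(o)\big)^2\big/\E_u\Pi_u(o).
\]
By Jensen's inequality, it suffices to bound this sum with the denominator replaced by $\Pi_{u_0}(o)$, for each $u_0\in I$. The sum is then the squared norm of $\E_uf(u)\lambda_u$ in $L^2(\Pi_{u_0})$, where $\lambda_u=d\Pi_u/d\Pi_{u_0}$. The two counts are independent Poisson variables with means at least $Kb/2$, so
\[
\langle\lambda_u,\lambda_{\tilde u}\rangle=\exp\big(\gamma(u-u_0)(\tilde u-u_0)\big),\qquad\gamma\le4K/b.
\]
Since $\gamma s^2\le4$, we have $\|\lambda_u\|\le C$ and $\|\partial_u\lambda_u\|\le C\sqrt\gamma$. The first bound gives the first claim. For the second claim, subtract from $\lambda_u$ its value at an endpoint of the interval of length $\ell$ containing $u$.
\end{proof}

\paragraph{Step 4: dividing the configurations into boxes.}
We now prove Proposition \ref{key}. Write $t_p=(\ell_p,\ell_p')$, $h_p=h_{t_p}$ and $\delta=1/K$. A \emph{bin} is a dyadic interval of length $\delta$. We describe the first axis; the second is treated in the same way.

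Let $s_p=\max(\ell_p,\delta)$, and let $I_p$ be the dyadic interval of length $s_p$ containing $u_p$. Let $N_p$ be $I_p$ extended by $Ks_p^2$ on both sides. It is a union of dyadic intervals of length $s_p$. We call $u_p$
\begin{itemize}
\item \emph{isolated} if $N_p$ contains neither $0$ nor another $u_q$;
\item \emph{crowded} if its bin contains $0$ or more than $L$ of $u_1,\dots,u_r$;
\item \emph{ordinary} otherwise.
\end{itemize}
The \emph{cell} of $u_p$ is $I_p$ in the first case, its dyadic interval of length $2^{-M}$ in the second, and its bin in the third.

Moving all coordinates within their cells changes none of these labels. To see this, it is enough to check that the cell of $u_q$ lies either inside or outside $N_p$. This is clear unless $u_q$ is isolated and $s_q>s_p$. In that case $I_q$ misses $N_p$, since otherwise $u_p$ would be within $2Ks_p^2\le Ks_q^2/2$ of $I_q$. The configurations $(Z_1,\dots,Z_r)$ are therefore partitioned into \emph{boxes} $\prod_pR_p^\circ$, where $R_p^\circ$ is the product of the two cells of $Z_p$.

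For an isolated $u_p$, let $b_p$ be the distance from $I_p$ to the union of $\{0\}$, the other isolated cells, and the bins of the coordinates that are not isolated. Then $b_p\ge Ks_p^2\ge s_p$. The intervals $I_p$ extended by $b_p/2$ do not overlap each other, these bins, or $0$. Put $w_p=Ks_p^2/b_p$ if $u_p$ is isolated, and $w_p=1$ otherwise. These numbers are constant on a box.

Let $d_p$ be the distance from $u_p$ to $0$ and the other $u_q$, and let $\bar d_p=\max(d_p,\delta)$. If $u_p$ is not isolated, then $\bar d_p\le2Ks_p^2$. If it is isolated, then $\bar d_p\le3b_p$. Indeed, the nearest part of the union above is a point, a bin, or a cell of length $s_q\le b_q\le b_p$. In both cases,
\begin{equation}\label{weight}
w_p\le w_p^{1/2}\le s_p(3K/\bar d_p)^{1/2}.
\end{equation}

\paragraph{Step 5: the estimate in one box.}
Refine $O$ to an observation $O^+$ that records
\begin{itemize}
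\item the box;
\item the two counts of Lemma \ref{blur}, with $b=b_p$, for each isolated coordinate;
\item the order of the points and markers in each bin containing ordinary coordinates;
\item the exact positions of the crowded coordinates and of all remaining markers.
\end{itemize}
Condition on the box. The coordinates are then independent and uniform on their cells, and the norms in this step refer to this law. Let $T$ be the set of points that have a crowded coordinate. We claim that
\begin{equation}\label{box}
\E\big[\E(f\mid O^+)^2\bigm|\text{box}\big]\le L^{O(r)}\prod_{p\in T}\|h_p\|_1^2\prod_{p\notin T}\|h_p\|_2^2\,\frac{\ell_p\ell_p'}{s_ps_p'}\,w_pw_p'.
\end{equation}

The function $h_p$ is constant in a crowded coordinate. Conditioning on the counts for its isolated coordinates replaces it by a function $f_p$ of its ordinary coordinates. The random functions $f_p$ are independent. Apply Lemma \ref{blur} to one coordinate at a time, and note that $\ell_p^2K/b_p\le(\ell_p/s_p)w_p$. This gives
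\begin{equation}\label{isolated}
\begin{aligned}
\E\|f_p\|_1^2&\le C\|h_p\|_1^2&&(p\in T),\\
\E\|f_p\|_2^2&\le C\|h_p\|_2^2\prod(\ell/s)w&&(p\notin T),
\end{aligned}
\end{equation}
where the product is over the isolated coordinates of $Z_p$.

Fix the $f_p$ and the number of markers in each bin containing ordinary coordinates. For an ordinary coordinate, let $k$ be the total number of points and markers in its bin. Let $\mathcal A$ be an event that specifies the orders in all these bins. Its probability is at least $\prod k^{-1}$, with the product over the ordinary coordinates. We now fix the positions of the markers and bound $\E[1_{\mathcal A}\prod_pf_p]$.

Call an ordinary coordinate $u_p$ \emph{free} if $\ell_p\le\delta$ and its dyadic interval of length $\ell_p$ contains no marker and no other point. Reflecting a free coordinate in this interval changes the sign of $f_p$ and preserves $\mathcal A$. It also preserves the set of free coordinates, because any dyadic interval containing another point either contains this interval or misses it. Reflecting the first free coordinate is therefore a measure-preserving involution that cancels all configurations with a free coordinate.

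On the remaining configurations take absolute values, and fix the points of $T$. Apply Lemma \ref{colour} to the other points, with the markers and the points of $T$ as the fixed set, and with different bins at infinite distance. For an ordinary coordinate with $\ell_p\le\delta$, take $\omega_p(d)=1\{d\le\ell_p\}$ and $\kappa_p=4k\ell_p/s_p$. For the other coordinates take $\omega_p=\kappa_p=1$. After integrating over $T$ and the markers, we obtain
\[
\E\Big(\prod_pf_p\Bigm|\mathcal A\Big)^2\le4^r\prod(4k^3)\ \prod(\ell/s)\ \prod_{p\in T}\|f_p\|_1^2\prod_{p\notin T}\|f_p\|_2^2.
\]
The first product is over all ordinary coordinates, and the second is over those of points outside $T$. In a bin with $j\le L$ ordinary coordinates, $k-j$ is Poisson with mean one, so $\E k^{3j}\le(CL)^{3j}$. These marker counts are independent of each other and of the $f_p$. Taking expectations and using \eqref{isolated} proves \eqref{box}.

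\paragraph{Step 6: summing over the boxes.}
Let $\rho(R)$ be the maximum of $\mu(R')/|R'|$ over the rectangles $R'\supseteq R$. Then $1\le\rho(R)\le\nu$ on $R$. So $J(O)$ is at most the expectation, over the boxes, of the right side of \eqref{box} divided by $\prod_p\rho(R_p^\circ)$.

Let $p\in T$. The average of $c_{t_p}$ on $R_p^\circ$ equals $\mu(R')/|R'|$ for some $R'\supseteq R_p^\circ$. It therefore lies between $\|h_p\|_1$ and $\rho(R_p^\circ)$, and so it bounds $\|h_p\|_1^2/\rho(R_p^\circ)$.

Let $p\notin T$. On each rectangle $R^*$ of shape $(s_p,s_p')$ define
\[
\Gamma_p=\frac{1}{|R^*|\rho(R^*)}\sum_{R\subseteq R^*}m_R^2,
\]
where $R$ has shape $t_p$. The averages of $h_p^2$ on $R_p^\circ$ and on $R^*=I_p\times I_p'$ are equal, and $\rho(R_p^\circ)\ge\rho(R^*)$. By \eqref{weight}, the factor contributed by $p$ is at most
\[
\Gamma_p(Z_p)\,w_pw_p'/|R^*|\le3K\,\Gamma_p(Z_p)\,(\bar d_p\bar d_p')^{-1/2}
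\]
at every point of the box. Within each $R^*$ we have $(\sum m_R^2)^2\le\sum|m_R|^3\sum|m_R|$ and $\sum|m_R|\le|R^*|\rho(R^*)$. Hence \eqref{cubic} gives
\[
\int\Gamma_p^2\le\sum_{R\text{ of shape }t_p}|m_R|^3\le CL^2\|G\|_2^2.
\]

Let $\mathcal C_T$ be the event that every point of $T$ lies, on some axis, in a bin containing $0$ or more than $L$ points of $T$. It holds when $T$ is the set of points with a crowded coordinate. We have shown that
\begin{equation}\label{final}
J(O)\le L^{O(r)}\sum_T\E\Big[1_{\mathcal C_T}\prod_{p\in T}c_{t_p}(Z_p)\prod_{p\notin T}K\,\Gamma_p(Z_p)(\bar d_p\bar d_p')^{-1/2}\Big].
\end{equation}
Let $j=|T|$. Fix the points of $T$ and apply Lemma \ref{colour} with $\omega_p(d)=\max(d,\delta)^{-1/2}$, for which $\kappa_p=CrL$ is valid. The integral over the other points is at most $(CrL^2K\|G\|_2)^{r-j}$.

It remains to bound the probability of $\mathcal C_T$ for independent points with densities $c_{t_p}$. Choose a leader in every bin that contains more than $L$ of them. There are at most $2j/L$ leaders, and at most $2^j$ possible sets of leaders. Every other point must share a bin with a leader or with $0$. As the margins are uniform, this has probability at most $4r/K$ given the positions of a fixed set of leaders. Since $K^{2/L}\le16$, the probability of $\mathcal C_T$ is at most
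\[
2^j(4r/K)^{j-2j/L}\le(128r/K)^j.
\]
Summing over $T$ in \eqref{final} proves Proposition \ref{key}, and with it Theorems \ref{uniform} and \ref{four}(a). \qed

\paragraph{Proof of Theorem \ref{four}(b).}
Let $X$ be uniform on $[0,1]$, let $\xi$ be independent and uniform on $\{0,\dots,k-1\}$, and put $Y=X+\xi/k \bmod 1$. Here $k=\lfloor n/\lambda\rfloor$ for a large constant $\lambda$. Every square of the $k\times k$ grid has mass $k^{-2}$, spread uniformly on its diagonal. So $|G|\le k^{-2}$, and $\tau^*\le36k^{-4}$ by \eqref{identity}. Lemma \ref{power} gives the claim about $t^*$.

Let $T$ be the number of pairs of observations that are adjacent in both rankings, a count studied by \cite{Wolfowitz}. Under independence $\E T<2$. A partition of size $n-1$ merges one adjacent pair on each axis. Its Pearson score, divided by $n$, is $n-3$, $n-11/4$ or $n-2$ according as the two pairs share zero, one or two observations. Summed over all partitions, the number of shared observations is $4n-8+T_0$, where $T_0\le2$ counts the observations that are extreme in both rankings. It follows that the total score is an increasing affine function of $2T+T_0$. By Markov's inequality, the test rejects whenever $T\ge1+2/\alpha$.

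Under our alternative, call a pair \emph{close} if it has equal values of $\xi$ and its $x$ values are within $\eta/n$ on the circle. These events are pairwise independent, and the expected number $\Lambda$ of close pairs tends to $\eta\lambda$. A close pair is adjacent in both rankings unless $0$ or another observation falls in one of its two short arcs. This has conditional probability at most $2\eta$. The inequalities of Chebyshev and Markov give
\[
\Pr(T<\Lambda/4)\le4/\Lambda+8\eta.
\]
Choosing $\eta$ small and then $\lambda$ large makes the power at least $\beta$. \qed

The same example shows that the exponent $2$ in Theorem \ref{uniform} cannot be reduced.

\subsection{The bound for data with ties}
Repeated values can serve as landmarks, which reveal exactly where the other observations lie. The blurring of Lemma \ref{blur} is then lost, and the standard argument that replaces one observation at a time gives the right exponent.

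\paragraph{Proof of Theorem \ref{six}(a).}
Change the laws of the $n$ observations from $P$ to $P_0$ one by one. At each step, condition on the other $n-1$ observations. On each axis, their values and the complementary open intervals form a partition. The rank data depend only on the cell of the product partition in which the remaining observation falls.

The mass of a cell under $P-P_0$ is an alternating sum of at most four values $\Delta(x_i,y_j)$, and each such value is used by at most four cells. Every pair $(x_i,y_j)$ has law $P$ or $P_0$, so $\E|\Delta(x_i,y_j)|\le\sqrt{\tau^*}$ by \eqref{tied}. The two laws of the rank data are therefore within $16n^3\sqrt{\tau^*}$ in total variation. For $n=n(P)$ this distance is at least $\beta-\alpha$. Hence $\tau^*\ge\varepsilon n^{-6}$, and Lemma \ref{power} applies. \qed

\paragraph{Proof of Theorem \ref{six}(b).}
Let $k=2\lfloor n/(20\log n)\rfloor$ and $\theta=\sqrt{\lambda/n}$, where $\lambda$ is a large constant. Define a law $p$ and a signed measure $\sigma$ on $[0,k]$ by
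\[
p=(1-\theta)\operatorname{Unif}\{0,\dots,k\}+\theta\operatorname{Unif}[0,k],\qquad
\sigma(dx)=\frac\theta k(-1)^{\lfloor x\rfloor}dx.
\]
Then $P=p\otimes p+\sigma\otimes\sigma$ is a law with both margins equal to $p$. Expanding the expectation that defines $\tau^*$ gives
\[
\tau^*=\sum_{S\subseteq\{1,2,3,4\}}\Big(\int a\prod_{i\in S}\sigma(dz_i)\prod_{i\notin S}p(dz_i)\Big)^2.
\]
By the antisymmetry of $a$, a term vanishes unless $S$ contains exactly one of $1,4$ and exactly one of $2,3$. The four remaining terms are equal, so we take $S=\{1,2\}$. We have \citep{BD}
\begin{align*}
a={}&1\{z_1,z_3<z_2,z_4\}+1\{z_1,z_3>z_2,z_4\}\\
&-1\{z_1,z_2<z_3,z_4\}-1\{z_1,z_2>z_3,z_4\}.
\end{align*}
The distribution function $F$ of $\sigma$ is continuous, vanishes at $0$ and $k$, and satisfies $|F|\le\theta/k$. Fix $z_3,z_4$ and integrate over $z_1,z_2$. The first indicator gives $-\frac12(F(z_3)^2+F(z_4)^2)1\{z_3<z_4\}$, and the third gives $F(\min(z_3,z_4))^2$. The other two are symmetric. Thus
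\[
\tau^*\le36(\theta/k)^4\le C(\log n)^4/n^6,
\]
and Lemma \ref{power} gives the claim about $t^*$.

We now construct a rank test. Put $s_i=0$ if $x_i$ is tied with another observation. Otherwise put $s_i=(-1)^j$, where $j$ is the number of distinct repeated values below $x_i$. Define $s_i'$ from the $y_i$ in the same way, and use the permutation test of $T=\sum_is_is_i'$.

With probability tending to one, all $k+1$ atoms are repeated on both axes. Then $s_i=-(-1)^{\lfloor x_i\rfloor}$ for noninteger $x_i$, and $s_i=0$ otherwise. Under $P$, if both coordinates are nonintegers, their integer parts have the same parity. So $T$ counts these observations, and their number is binomial with mean $\lambda$.

Moreover, $\sum s_i^2=(1+o_P(1))n\theta$ and $\sum s_i=O_P(\sqrt{n\theta})$, and likewise for $s'$. The permutation mean of $T$ is $\sum s_i\sum s_i'/n=o_P(1)$. Its permutation variance is at most $\sum s_i^2\sum s_i'^2/(n-1)=\lambda+o_P(1)$. By Chebyshev's inequality, with probability at least $1-4/\lambda-o(1)$ we have $T\ge\lambda/2$ and a $p$-value of at most $5/\lambda$. For large $\lambda$ this shows that $n(P)\le n$. \qed

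\section{Conclusion}
At a fixed level and power, the price of using $t^*$ instead of the best rank test for the alternative is polynomial in the sample size. Up to logarithmic factors, the worst-case exponent is four for continuous margins, where the finest nontrivial partitions attain it, and six for arbitrary margins. We have not determined the exact logarithmic factors, the exponent when only one margin has atoms, or the largest gain of the all-partitions test for intermediate $m$.

\end{document}
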